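\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Insensitizing exact controls for waves and $2$-coupled cascade systems on closed manifolds: a reverse H\"older criterion along geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{AMS subject classifications:} 93B05, 93B07, 35L05, 58J40, 58J47.

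\begin{abstract}
We consider the wave equation with a locally distributed control on a closed Riemannian manifold. A smooth weight $c\ge0$ defines a quadratic functional, which measures the distance to a reference state. We prove that exact controls insensitizing this functional exist in time $T$, for all data and all reference states in the natural spaces, if and only if $c$ satisfies a reverse H\"older inequality along geodesics, between two passages through the control region. This condition allows $c$ to vanish on entire geodesics, even when its support is disjoint from that of the control. It forces the integral of $c$ along geodesics to have a finite maximal order of vanishing $r$, and the associated cascade system is then null controllable with a loss of exactly $r/2$ derivatives. In particular, on a closed analytic manifold, every nonnegative analytic weight can be insensitized as soon as the control region satisfies the Geometric Control Condition in time $T$. The Geometric Control Condition on $\{c>0\}$, which has been stated to be necessary, is therefore not necessary.
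\end{abstract}

\section{Introduction}

A control insensitizes a functional of the state if, to first order, the functional does not react to unknown errors in the initial data. The notion is due to J.-L.~Lions~\cite{lions}. We study it on a smooth compact connected Riemannian manifold $\Omega$ without boundary, of dimension $d\ge2$. Let $A=-\Delta+\mu$, where $\mu\ge0$ is a constant, and let $Q=(0,T)\times\Omega$. The state equation and the functional are
\begin{equation}\label{state}
\begin{cases}
y''+Ay=\xi+bv\quad\text{in }Q,\\
(y,y')(0)=(y^0+\tau_0z^0,\ y^1+\tau_1z^1),
\end{cases}
\qquad
\Phi=\frac12\int_Q c\,(y-y_d)^2\,dx\,dt .
\end{equation}
The source $\xi$, the data $(y^0,y^1)$ and the reference state $y_d$ are known, and the errors $z^0,z^1$ are not. The control $v$ acts on $\omega=\{b\ne0\}$. We call $v\in L^2(Q)$ an \emph{insensitizing exact control} if, at $\tau_0=\tau_1=0$,
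\[
y(T)=y'(T)=0,\qquad \partial_{\tau_0}\Phi=\partial_{\tau_1}\Phi=0\quad\forall\,(z^0,z^1)\in H^1\times L^2 .
\]
In the classical case $y_d=0$, this amounts to bringing to rest the cascade system
\begin{equation}\label{cascade}
y_1''+Ay_1+cy_2=0,\qquad y_2''+Ay_2=\xi+bv,
\end{equation}
where $y_2=y$ and $y_1$ starts from rest.

Suppose that $c$ vanishes along a geodesic. The control then has little effect on the waves of $y_1$ that follow this geodesic, and \eqref{cascade} is not controllable in its energy space. However, errors that follow the same geodesic have little effect on $\Phi$. We ask whether these two degeneracies compensate each other, and for which weights.

\medskip
\noindent{\bf Earlier work on insensitizing controls and cascade wave systems}
\medskip

The first results for waves are those of D\'ager~\cite{dager} in one dimension and of Tebou~\cite{tebou} for overlapping regions. Alabau-Boussouira~\cite{alabau} proved that insensitizing exact controls exist in large time when $\omega$ and $\{c>0\}$ both satisfy the Geometric Control Condition (GCC) of \cite{RT,BLR}. Her theorem covers domains, compact manifolds with or without boundary, and boundary controls. The last item of \cite[Theorem~3.11]{alabau} asserts that both conditions are necessary. The necessity proved in that paper, however, concerns the observability of the whole cascade system in fixed energy spaces. This is a stronger property than insensitization.

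On closed manifolds, Dehman, Le Rousseau and L\'eautaud~\cite{DLRL} found the minimal control time of \eqref{cascade}: each geodesic must visit $\omega$, then $\{c>0\}$, then $\omega$ again. Cui, Laurent and Wang~\cite{CLW} showed, for general systems, that observability in the energy space modulo compact terms is equivalent to the controllability of an ordinary differential system along each geodesic. In both works the Gramian is an elliptic pseudodifferential operator. Ellipticity is lost as soon as $c$ vanishes on one geodesic. Coefficients vanishing at finite order on geodesics have been studied for the scalar damped wave equation \cite{LL,BZ}. Partial observability of scalar waves without GCC is treated in \cite{DEZ}.

\medskip
\noindent{\bf Main results}
\medskip

Let $c\ge0$ be smooth and let $b$ be continuous. Theorem~\ref{main} states that insensitizing exact controls exist for all data, sources and reference states if and only if
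\[
\Big(\int_0^Tc(\gamma(t))^2\,dt\Big)^{1/2}\le K\int_{t_1}^{t_2}c(\gamma(t))\,dt
\]
locally uniformly in the geodesic $\gamma$, for two times $t_1<t_2$ at which $\gamma$ lies in $\omega$. A geodesic on which $c$ vanishes satisfies this inequality trivially. What matters is the behaviour of its neighbours. The condition holds for analytic weights on analytic manifolds, and for weights comparable to an even power of the distance to a simple closed geodesic, whenever $\omega$ satisfies GCC in time $T$. It also holds, in large time, for suitably localized versions of these weights. Under this condition we identify the null controllable states of \eqref{cascade} and the exact loss of derivatives.

Our necessity proof uses the freedom to choose $y_d$. For the single choice $y_d=0$ we prove sufficiency. We also show that the weaker condition suggested by geometric optics, with the $L^1$ norm on the left, is not sufficient (Proposition~\ref{tunnel}).

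The main step is an estimate for a non-elliptic operator. If $P_t$ denotes multiplication by $c$ transported by the wave group, we bound $\int\|P_tf\|^2dt$ microlocally by $\|\int\theta(t)P_tf\,dt\|^2$, for a suitable cutoff $\theta$. This resembles Shen's estimate $\|Vu\|\le C\|(-\Delta+V)u\|$ for reverse H\"older potentials \cite{shen}. We reduce it to a Liouville theorem for operators with polynomial symbols. Several ideas are borrowed:
\begin{itemize}
\item the use of Egorov's theorem for cascade systems, from \cite{DLRL,CLW};
\item induction on localizations at infinity, from H\"ormander~\cite[\S10.2]{hormander} and Helffer and Nourrigat~\cite{HN};
\item localization of lower bounds in phase space, in the spirit of Sj\"ostrand~\cite{sjostrand};
\item regularity of an inverse through conjugation by translations, from Beals~\cite{beals}.
\end{itemize}

\section{Observability of $2$-coupled cascade wave systems with a degenerate coupling}

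\subsection{Main observability results}

We assume throughout that
\[
(H)\qquad c\in C^\infty(\Omega),\quad c\ge0,\quad c\not\equiv0,\qquad b\in C(\Omega;\R),\quad \omega=\{b\neq0\}.
\]
Let $\pi_0$ be the orthogonal projector on $\ker A$, and let $\Lambda=A^{1/2}+\pi_0$. We equip $H^s=H^s(\Omega)$ with the norm $\|f\|_s=\|\Lambda^sf\|_{L^2}$ and put $\cE_s=H^s\times H^{s-1}$. The adjoint system is
\begin{equation}\label{adj}
u_1''+Au_1=0,\qquad u_2''+Au_2+cu_1=0,
\end{equation}
and we write $U_i=(u_i,u_i')$.

Let $\varphi_t$ be the Hamiltonian flow of $|\eta|_x$ on $T^*\Omega\setminus0$. The projection $\gamma_\rho(t)$ of $\varphi_t(\rho)$ on $\Omega$ is a unit speed geodesic. An open set satisfies GCC in time $T$ if every $\gamma_\rho$ meets it during $(0,T)$. We set
\[
F(t,\rho)=c(\gamma_\rho(t)),\qquad \phi(\rho)=\int_0^TF(t,\rho)\,dt .
\]
Both functions are homogeneous of degree $0$ in the fibres.

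\begin{Definition}
Condition $(RH)_T$ holds if, for every $\rho_0\in S^*\Omega$, there exist $0<t_1<t_2<T$ and $K>0$ such that $\gamma_{\rho_0}(t_1),\gamma_{\rho_0}(t_2)\in\omega$ and
\[
\|F(\cdot,\rho)\|_{L^2(0,T)}\le K\int_{t_1}^{t_2}F(t,\rho)\,dt\quad\text{for all $\rho$ in a neighbourhood of }\rho_0 .
\]
\end{Definition}

When $\phi>0$ everywhere, this is the condition of \cite{DLRL} recalled above.

\begin{Theorem}[Sufficient condition]\label{suff}
Assume $(H)$ and $(RH)_T$. Then the orders of the zeros of $\phi$ are finite and bounded. Let $r$ be the largest one, with $r=0$ if $\phi>0$. There is $C>0$ such that all smooth solutions of \eqref{adj} satisfy
\begin{align}
\|U_2(0)\|_{\cE_0}+\|cu_1\|_{L^2(0,T;H^{-1})}&\le C\|bu_2\|_{L^2(Q)},\label{obs}\\
\|U_1(0)\|_{\cE_{-1-r/2}}&\le C\|bu_2\|_{L^2(Q)} .\label{loss}
\end{align}
\end{Theorem}

\begin{Theorem}[Necessary condition]\label{nec}
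Assume $(H)$. If \eqref{obs} holds for all smooth solutions of \eqref{adj}, then $(RH)_T$ holds. In that case, $r/2$ cannot be replaced by a smaller number in \eqref{loss}.
\end{Theorem}

The rest of this section contains the proofs.

\subsection{Two geometric lemmas}

We work in the canonical coordinates given by a chart of $\Omega$. The tangent spaces of $T^*\Omega$ are then identified with the symplectic space $(\R^{2d},\sigma)$, and $L^\sigma$ denotes the symplectic orthogonal of a subspace $L$.

Let $Y_0$ be the generator of $\varphi_t$, and let $\Pi=\Pi(\rho)$ be the plane spanned by $Y_0$ and the radial vector $\eta\cdot\partial_\eta$. Let $V_t=V_t(\rho)$ be the kernel of the differential of $\rho\mapsto\gamma_\rho(t)$. This is a Lagrangian subspace containing the radial vector. For $\rho$ in a small ball, choose a basis $Y_1,\dots,Y_d$ of $V_t$ that is smooth in $(t,\rho)$. Then
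\begin{equation}\label{fields}
Y_0F=\partial_tF,\qquad Y_1F=\dots=Y_dF=0 .
\end{equation}
The map $z\mapsto J_z$, where $J_z(t)=\partial_\rho\gamma_\rho(t)z$, is an isomorphism from $\Pi^\sigma$ onto the normal Jacobi fields along $\gamma_\rho$. It takes $\sigma$ to a nonzero multiple of the Wronskian. For $z\in\Pi^\sigma$, we have $z\in V_t$ if and only if $J_z(t)=0$.

\begin{Lemma}\label{order}
If $(RH)_T$ holds, the orders of the zeros of $\phi$ are finite and bounded.
\end{Lemma}

\begin{proof}
By compactness, $\|F(\cdot,\rho)\|_{L^2(0,T)}\le K\phi(\rho)$ for all $\rho$, with a single constant $K$. Fix $\rho_0$ and consider small coordinate balls $B_s$, $s\le s_0$, centred at $\rho_0$. For a unit vector $\nu\in\R^{2d}$, put
\[
e(t,\rho,\nu)=\sum_{i=0}^d(Y_i\cdot\nu)^2 .
\]
Write the scalar product with $\nu$ as $\sigma(z,\cdot)$, with $z\ne0$. If $e=0$, then $z\in(V_t+\Pi)^\sigma=V_t\cap\Pi^\sigma$. A nonzero Jacobi field has isolated zeros, so $e(\cdot,\rho,\nu)$ has finitely many zeros in $[0,T]$.

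By Dini's theorem, $\int_0^T\varepsilon(\varepsilon+e)^{-1}dt$ tends to $0$ with $\varepsilon$, uniformly in $\rho\in\overline B_{s_0}$ and $\nu$. We can thus fix $\varepsilon>0$ and $0\le\theta\in C_c^\infty(0,T)$ such that the set $\{t\in[0,T]:\theta e<\varepsilon\}$ always has measure at most $1/(4K^2)$. By the Cauchy--Schwarz inequality, the integral of $F$ over this set is at most $\phi/2$. Therefore
\[
\int_0^T\theta eF\,dt\ge\varepsilon\phi/2 .
\]

Consider the vector field
\[
\mathcal Y(\rho)=\int_0^T\theta F\sum_{i=0}^d\big(Y_i\cdot(\rho-\rho_0)\big)Y_i\,dt .
\]
By \eqref{fields} and an integration by parts in $t$, we have $|\operatorname{div}\mathcal Y|\le C\phi$. On $\partial B_s$, the outer normal component of $\mathcal Y$ is at least $s\varepsilon\phi/2$. The divergence theorem shows that $M(s)=\int_{B_s}\phi$ satisfies $sM'(s)\le C_1M(s)$. Hence
\[
M(s)\ge(s/s_0)^{C_1}M(s_0).
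\]
If $\phi$ is flat at $\rho_0$, it follows that $\phi=0$ on $B_{s_0}$. The set of flat points is therefore open and closed in the connected manifold $S^*\Omega$. It is empty because $c\not\equiv0$. The order of vanishing is upper semicontinuous, so it is bounded.
\end{proof}

The next lemma is a form of Morse's classical bound on the number of focal points.

\begin{Lemma}\label{jacobi}
Let $s_1<\dots<s_d$, with $s_d-s_1$ smaller than the injectivity radius. If $I\subset\Pi^\sigma$ is isotropic, then $I\cap V_{s_j}=\{0\}$ for some $j$.
\end{Lemma}

\begin{proof}
Otherwise $I$ provides nonzero normal Jacobi fields $J_j$, with $J_j(s_j)=0$ and with vanishing mutual Wronskians. Since $\dim I\le d-1$, there is a nontrivial relation $\sum a_jJ_j=0$. The broken Jacobi field $Z=\sum a_jJ_j\mathbf 1_{[s_1,s_j]}$ is continuous on $[s_1,s_d]$ and vanishes at both ends. Its index form equals
\[
\sum_{j\ge2}a_j\langle J_j'(s_j),Z(s_j)\rangle=\sum_{2\le j<k}a_ja_k\langle J_j'(s_j),J_k(s_j)\rangle=0,
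\]
because each of the last scalar products is a Wronskian. The index form is positive definite on this interval, so $Z=0$. This gives successively $a_d=0,\dots,a_2=0$, and then $a_1=0$, a contradiction.
\end{proof}

\subsection{A Liouville theorem for the model operators}

We recall some standard facts, for which see \cite{folland,zworski}. Let $a^w$ be the Weyl quantization of a symbol $a(z)$, $z=(x,\eta)\in\R^{2d}$. Let $W_z$ be the unitary phase space translations, so that $W_{-z}a^wW_z=a(z+\cdot)^w$. If $\psi$ is the normalized Gaussian, the transform
\[
\cT u(z)=(2\pi)^{-d/2}\langle u,W_z\psi\rangle
\]
is an isometry from $L^2(\R^d)$ into $L^2(\R^{2d})$. For $u\in\cS'$, the function $\cT u$ is continuous and has polynomial growth, and $\cT^*\cT u=u$. If $\langle z\rangle^{-k}\cT u_n$ is bounded in $L^2$ for some $k$, a subsequence of $u_n$ converges in $\cS'$ and its transforms converge locally uniformly. On $\R^d$ and $\R^{2d}$, $\|\cdot\|$ is the $L^2$ norm.

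A weight $m>0$ is \emph{temperate} if $m(z+\zeta)\le Cm(z)\langle\zeta\rangle^k$ for some $C,k$. We write $a\in S(m)$ if $|\partial^\alpha a|\le C_\alpha m$ for all $\alpha$. For such a symbol, integration by parts gives
\[
|\langle a^wW_\zeta\psi,W_z\psi\rangle|\le C_k\,m(\zeta)\langle z-\zeta\rangle^{-k}\quad\text{for all }k .
\]
Hence, for every temperate weight $w$, the operator $\cT\cT^*$ is bounded on $L^2(w^2dz)$, and
\begin{equation}\label{cont}
\|w\,\cT a^wu\|_{L^p}\le C\|wm\,\cT u\|_{L^p},\qquad p=2,\infty .
\end{equation}
The constant depends only on the constants in the definitions above. The same proof applies to symbols with values in a Hilbert space.

We also use the following continuity property. If $a_n$ is bounded in $S(\langle z\rangle^k)$ and converges pointwise to $a$, and if $u_n\to u$ in $\cS'$, then $a_n^wu_n\to a^wu$ in $\cS'$. Finally, for a polynomial $q\ne0$, the weight $\tilde q=\sum_\alpha|\partial^\alpha q|$ is temperate and bounded below.

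\begin{Lemma}\label{recentre}
Let $u_n\in\cS\setminus\{0\}$, let $w_n$ be uniformly temperate weights, and let $E_n\ge0$ satisfy $\|E_n\|=o(\|w_n\cT u_n\|)$. After extraction, there are $z_n\in\R^{2d}$ and $\lambda_n>0$ such that
\[
\lambda_nW_{-z_n}u_n\to u\ne0\ \text{ in }\cS',\qquad \frac{\lambda_n}{w_n(z_n)}E_n(z_n+\cdot)\to0\ \text{ in }L^2_{\rm loc}.
\]
\end{Lemma}

\begin{proof}
Put $N_n=|w_n\cT u_n|^2$, and choose positive numbers $\varepsilon_n\to0$ with $\int E_n^2\le\varepsilon_n\int N_n$. Let $k_1$ and $k_2$ be the probability densities proportional to $\mathbf 1_{\{|z|\le1\}}$ and to $\langle z\rangle^{-2d-1}$. The function
\[
3N_n*k_1-(N_n+\varepsilon_n^{-1}E_n^2)*k_2
\]
has positive integral, so it is positive at some point $z_n$. Define $\lambda_n$ by $\lambda_n^2(N_n*k_1)(z_n)=w_n(z_n)^2$. With $v_n=\lambda_nW_{-z_n}u_n$ and $\hat w_n=w_n(z_n+\cdot)/w_n(z_n)$, we obtain
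\[
\int k_1|\hat w_n\cT v_n|^2=1,\qquad\int k_2|\hat w_n\cT v_n|^2\le3,\qquad\frac{\lambda_n^2}{w_n(z_n)^2}\int k_2E_n(z_n+\cdot)^2\le3\varepsilon_n .
\]
Since $\hat w_n^{\pm1}\le C\langle z\rangle^k$, the second relation gives a convergent subsequence, and the first shows that its limit is not zero. The third gives the remaining assertion.
\end{proof}

Fix $\rho_*\in T^*\Omega\setminus0$, with its spaces $V_t$ and $\Pi$. A real polynomial $q$ on $\R^{2d}$ is \emph{of type $t$} if it is invariant under translations by $V_t+\Pi$. In that case, choose a linear symplectic map $\kappa$ sending $\{x=0\}$ onto $V_t$, and an associated metaplectic operator $\mathcal M$. Then $q\circ\kappa=p(x)$ for a polynomial $p$, and
\begin{equation}\label{meta}
\mathcal M^{-1}q^w\mathcal M\ \text{ is multiplication by }p(x).
\end{equation}
In particular, $q\ge0$ implies $q^w\ge0$ on $\cS$.

\begin{Lemma}\label{system}
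Let $s_1,\dots,s_d$ be as in Lemma~\ref{jacobi}, and let $q_j\ne0$ be of type $s_j$. If $u\in\cS'$ and $q_j^wu=0$ for all $j$, then $u=0$.
\end{Lemma}

\begin{proof}
Take a counterexample for which $\sum\deg q_j$ is minimal. Put $w=\sum\tilde q_j$, and choose $M\ge0$ such that $\langle z\rangle^{-M}\cT u$ tends to $0$ at infinity.

\emph{Step 1: $\langle z\rangle^{-M}w^k\,\cT u$ is bounded for every $k$.} Suppose this fails for some $k$. Let $z_n$ maximize $\langle z\rangle^{-M}\min(w,n)^k|\cT u|$. The maxima tend to infinity, so $w(z_n)\to\infty$. The weights involved are uniformly temperate. Hence $u_n=W_{-z_n}u/|\cT u(z_n)|$ satisfies $|\cT u_n(0)|=1$ and $|\cT u_n|\le C\langle z\rangle^{M'}$. After extraction,
\[
u_n\to u_\infty\ne0,\qquad q_j(z_n+\cdot)/\tilde q_j(z_n)\to q_{j,\infty}\ne0 .
\]
The polynomial $q_{j,\infty}$ is of type $s_j$, and $q_{j,\infty}^wu_\infty=0$. We may assume that $\tilde q_j(z_n)\to\infty$ for some $j$. Translations do not change the top degree part of $q_j$, so $\deg q_{j,\infty}<\deg q_j$ for this $j$. This contradicts minimality.

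\emph{Step 2: the directions of decay.} Let $\mathcal L$ be the space of linear forms that are bounded by a constant times a power of $w$, and let $L$ be their common kernel. Since $w$ is invariant under $\Pi$, we have $\Pi\subset L$.

Every $q_j$ is invariant under $L$. To see this, take linear coordinates $(z',z'')$ such that the components of $z'$ form a basis of $\mathcal L$. Suppose that $q_j$ depends on $z''$. Differentiating first in $z''$ and then in $z'$, we find a derivative of $q_j$ of the form $a\cdot z''+e(z')$, with $a$ a nonzero constant vector and $e$ a polynomial. Then $a\cdot z''\in\mathcal L$, which is false.

By Step 1 and the definition of $L$,
\[
|\cT u(z)|\le C_k\langle z\rangle^M\langle\dist(z,L)\rangle^{-k}\quad\text{for all }k .
\]

\emph{Step 3: regularization.} Let $a_\varepsilon(z)=\exp(-\varepsilon\dist(z,L^\sigma)^2)$. The operator $a_\varepsilon^w$ is a Gaussian average of the translations $W_\ell$, $\ell\in L$, so it commutes with each $q_j^w$. Thus $u_\varepsilon=a_\varepsilon^wu$ solves the same equations as $u$. Since $a_\varepsilon\in S(\langle\dist(z,L^\sigma)\rangle^{-k})$ for all $k$, estimate \eqref{cont} gives
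\[
|\cT u_\varepsilon(z)|\le C_{k,\varepsilon}\langle z\rangle^M\langle\dist(z,I)\rangle^{-k},\qquad I=L\cap L^\sigma .
\]
The space $I$ is isotropic and contained in $\Pi^\sigma$. By Lemma~\ref{jacobi}, $I\cap V_{s_j}=\{0\}$ for some $j$.

Use \eqref{meta} for $q_j$ and put $v=\mathcal M^{-1}u_\varepsilon$. We have $\mathcal MW_z\psi=W_{\kappa z}\mathcal M\psi$ and $\mathcal M\psi\in\cS$. So $\cT v$ satisfies the last bound with $\kappa^{-1}I$ in place of $I$. This space meets $\{x=0\}$ only at the origin, whence $|\eta|\le C(|x|+\dist(z,\kappa^{-1}I))$. Therefore
\[
|\cT v(x,\eta)|\le C_{k,\varepsilon}\langle x\rangle^{M+k}\langle\eta\rangle^{M-k}\quad\text{for all }k .
\]
The formula $v=\cT^*\cT v$ now shows that $v$ is a smooth function. As $pv=0$ for a nonzero polynomial $p$, we get $v=0$. Thus $u_\varepsilon=0$, and letting $\varepsilon\to0$ gives $u=0$.
\end{proof}

\begin{Proposition}\label{liouville}
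Let $q(t,z)$ be a polynomial in $z$ with coefficients in $L^2(0,T)$. Assume that $q(t,\cdot)$ is nonnegative and of type $t$ for almost every $t$. Assume also that $g=\int_0^Tq\,dt$ is not the zero polynomial, and that
\begin{equation}\label{RHmodel}
\|q(\cdot,z)\|_{L^2(0,T)}\le Kg(z)\quad\forall\,z\in\R^{2d}.
\end{equation}
Then $g^w$ is injective on $\cS'$.
\end{Proposition}

\begin{proof}
\emph{Step 1: coercivity.} We show that
\begin{equation}\label{coercive}
\|\tilde g^{1/2}\cT u\|^2\le C\langle g^wu,u\rangle\quad\forall\,u\in\cS .
\end{equation}
For an interval $\cJ\subset(0,T)$, put $g_\cJ=\int_\cJ q\,dt$. By \eqref{meta}, $0\le g_\cJ^w\le g^w$. The Cauchy--Schwarz inequality and \eqref{cont} give
\[
|\langle g_\cJ^wu,v\rangle|\le C\langle g^wu,u\rangle^{1/2}\|\tilde g^{1/2}\cT v\|\quad\forall\,v\in\cS .
\]
Taking $v=\cT^*(\tilde g^{-1/2}f)$ with $f\in C_c(\R^{2d})$, we obtain
\[
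\|\tilde g^{-1/2}\cT g_\cJ^wu\|^2\le C\langle g^wu,u\rangle,
\]
with $C$ independent of $\cJ$.

Suppose that \eqref{coercive} fails along a sequence $u_n$. Enumerate as $\cJ_k$ the subintervals with rational ends. We can apply Lemma~\ref{recentre} with
\[
w_n=\tilde g^{1/2},\qquad E_n=\sum_k2^{-k}\tilde g^{-1/2}|\cT g_{\cJ_k}^wu_n| .
\]
It provides points $z_n$ and a limit $u\ne0$. A polynomial of bounded degree is determined by its values on a fixed finite set. So, by \eqref{RHmodel}, the coefficients of $q(t,z_n+\cdot)/\tilde g(z_n)$ are bounded in $L^2(0,T)$. Let $q_\infty$ be a weak limit. It is of type $t$ for almost every $t$. Its integral $g_\infty$ over $(0,T)$ satisfies $\tilde g_\infty(0)=1$, so $q_\infty(t,\cdot)\ne0$ for $t$ in a set of positive measure.

Lemma~\ref{recentre} gives $(\int_{\cJ_k}q_\infty\,dt)^wu=0$ for all $k$. By Lebesgue's differentiation theorem, $q_\infty(t,\cdot)^wu=0$ for almost every $t$. A set of positive measure contains $d$ distinct and arbitrarily close times. Lemma~\ref{system} then yields $u=0$, a contradiction.

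\emph{Step 2: $g^w$ maps $\cS$ onto $\cS$.} Let $\mathcal H\subset L^2$ be the completion of $\cS$ for the norm $\|\tilde g^{1/2}\cT u\|$. By \eqref{cont}, the operators $g(\zeta+\cdot)^w:\mathcal H\to\mathcal H'$ are bounded, and they depend polynomially on $\zeta$. By \eqref{coercive} and the Lax--Milgram lemma, they are invertible for $\zeta$ near $0$. For $f\in\cS$, put $v=(g^w)^{-1}f$. Then
\[
W_{-\zeta}v=\big(g(\zeta+\cdot)^w\big)^{-1}W_{-\zeta}f
\]
is a smooth $L^2$-valued function of $\zeta$ near $0$. Differentiating at $0$, we find that $x^\alpha\partial^\beta v\in L^2$ for all $\alpha,\beta$, that is, $v\in\cS$. Since $g^w$ is symmetric, injectivity on $\cS'$ follows by duality.
\end{proof}

\subsection{Proof of the sufficient condition}

For $f\in C^\infty(\Omega)$, put $P_t(f)=e^{it\Lambda}\Lambda^{-1}f\Lambda e^{-it\Lambda}$, and write $P_t=P_t(c)$. By Egorov's theorem, $P_t(f)$ is a smooth family of classical pseudodifferential operators of order $0$, with principal symbol $f(\gamma_\rho(t))$. In a chart, let $p_j(f)$ be the term of degree $-j$ of its Weyl symbol. Since the principal symbol degenerates, we need the structure of these terms.

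\begin{Lemma}\label{symbol}
For $j\ge1$, there are smooth coefficients $e_{j\beta}$ such that
\[
p_j(c)=\sum_{|\beta|\le2j-1}e_{j\beta}(t,\rho)\,\partial_\rho^\beta F(t,\rho).
\]
\end{Lemma}

\begin{proof}
Fix $(t,\rho)$. Write symbols as formal series $\sum h^jp_j(\rho+z)$ and expand them in powers of $z$. Give weight $1$ to $z$ and weight $2$ to $h$. The Weyl product respects this grading.

Let $f_1,\dots,f_{2j}$ vanish at $\gamma_\rho(t)$. The symbol of $P_t(f_i)$ is a linear form $\ell_i(z)$ plus terms of weight at least $2$. The forms $\ell_i$ vanish on the Lagrangian space $V_t$, so their Weyl product is their ordinary product. As $f\mapsto P_t(f)$ is multiplicative, the symbol of $P_t(f_1\cdots f_{2j})$ is $\ell_1\cdots\ell_{2j}$ plus terms of weight greater than $2j$. The coefficient of the monomial $h^j$ is thus zero, that is, $p_j(f_1\cdots f_{2j})(t,\rho)=0$.

Every function vanishing to order $2j$ at $\gamma_\rho(t)$ is a finite sum of such products. So $p_j(f)(t,\rho)$ is a linear function of the $(2j-1)$-jet of $f$ at $\gamma_\rho(t)$. Testing on monomials in local coordinates shows that its coefficients are smooth. The claim follows because $\rho\mapsto\gamma_\rho(t)$ is a submersion.
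\end{proof}

Assume now $(RH)_T$ and fix $\rho_0\in S^*\Omega$. Choose $\theta\in C_c^\infty(0,T)$ with $0\le\theta\le1$, equal to $1$ on $[t_1,t_2]$ and supported close to this interval. Choose then small concentric coordinate balls $B\Subset B_1$ around $\rho_0$, such that
\begin{equation}\label{local}
\|F(\cdot,\rho)\|_{L^2(0,T)}\le K\int_0^T\theta F(t,\rho)\,dt,\qquad\gamma_\rho(\supp\theta')\subset\omega\qquad\forall\,\rho\in\overline B_1 .
\end{equation}
Take three cutoffs:
\begin{itemize}
\item $\chi_0\in C_c^\infty(B)$, equal to $1$ near $\rho_0$;
\item $\chi\in C_c^\infty(B_1)$, equal to $1$ near $\overline B$;
\item $\chi_1\in C_c^\infty(B_1)$, equal to $1$ near $\supp\chi$.
\end{itemize}
Let $X_h^0,X_h,X_h^1$ be their semiclassical Weyl quantizations. We multiply them on both sides by a fixed cutoff in the chart, equal to $1$ near the projection of $\overline B_1$, so that they act on $\Omega$. Put $G=\int_0^T\theta(t)P_t\,dt$.

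\begin{Lemma}\label{key}
For every integer $k\ge0$ there is $C>0$ such that, for small $h$ and all $f\in C^\infty(\Omega)$,
\[
\int_0^T\|X_h^0P_tf\|_0^2\,dt+h^r\|X_h^0f\|_0^2\le C\|X_hGf\|_0^2+Ch^2\|f\|_{-k}^2 .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: rescaling.} The unitary dilation $D_hu(x)=h^{d/4}u(h^{1/2}x)$ conjugates the semiclassical quantization of $a$ to $a(h^{1/2}\cdot)^w$. With $N=k+1$, define
\begin{align*}
m_h(z)&=h^{r/2}+\sum_{|\alpha|\le r}h^{|\alpha|/2}\big\|\partial_\rho^\alpha(\chi_1F)(\cdot,h^{1/2}z)\big\|_{L^2(0,T)},\\
\delta_h(z)&=\big(\dist(h^{1/2}z,\R^{2d}\setminus B)+h^{1/2}\big)^{2N}.
\end{align*}
Both weights are uniformly bounded and uniformly temperate; for $m_h$ this is Taylor's formula.

Consider functions supported in a fixed compact subset of the chart. On these, $D_h$ conjugates $X_hP_t$ to an operator $a_h(t,\cdot)^w$, and $X_hG$ to $g_h^w$, where $g_h=\int\theta a_h\,dt$. By Lemma~\ref{symbol} and the composition formula, $a_h$ has an asymptotic expansion in $S(1)$ with leading term $(\chi F)(t,h^{1/2}z)$. Its other terms have the form
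\[
h^j(e\,\partial_\rho^\beta F)(t,h^{1/2}z),\qquad j\ge1,\quad|\beta|\le2j-1,
\]
where $e$ is smooth and vanishes for $\rho\notin\supp\chi$. Since $m_h\ge h^{r/2}$, the symbol $a_h$, with values in $L^2(0,T)$, is bounded in $S(m_h)$, and
\begin{equation}\label{leading}
a_h-(\chi F)(t,h^{1/2}z)=O(h^{1/2})\quad\text{in }S(m_h).
\end{equation}
The weight $\delta_h$ is bounded below where $h^{1/2}z\in\supp\chi_0$, and it is at least $h^N$ everywhere. The same expansion therefore shows that the rescaled symbols of $X_h^0P_t$ and of $h^{r/2}X_h^0$ are bounded in $S(\delta_hm_h)$.

\emph{Step 2: the weighted estimate.} We claim that, for small $h$,
\begin{equation}\label{weighted}
\|\delta_hm_h\cT u\|\le C\|g_h^wu\|+Ch^N\|u\|\quad\forall\,u\in\cS .
\end{equation}
Otherwise there are sequences $h=h_n\to0$ and $u_n$ to which Lemma~\ref{recentre} applies with
\[
w_n=\delta_hm_h,\qquad E_n=\delta_h|\cT g_h^wu_n|+h^N|\cT u_n| .
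\]
We get points $z_n$ and functions $v_n=\lambda_nW_{-z_n}u_n\to u\ne0$, such that
\begin{equation}\label{limits}
\frac{h^N}{w_n(z_n)}\to0,\qquad\cT\Big[\Big(\frac{g_h(z_n+\cdot)}{m_h(z_n)}\Big)^wv_n\Big]\to0\ \text{ in }L^2_{\rm loc}.
\end{equation}
Now $w_n(z)\le Ch^N$ when $h^{1/2}z\notin B$. So $\rho_n=h^{1/2}z_n$ lies in $B$ for large $n$, and we may assume that $\rho_n\to\rho_*\in\overline B$. Put
\[
q_n(t,z)=\frac{F(t,\rho_n+h^{1/2}z)}{m_h(z_n)} .
\]
On bounded sets of $z$, all $z$-derivatives of $q_n$ are bounded in $L^2(0,T)$, and those of order $r+1$ are $O(h^{1/2})$. After extraction, the Taylor coefficients of $q_n$ at $z=0$ of degree at most $r$ converge weakly in $L^2(0,T)$. They define a polynomial $q(t,z)$, which is nonnegative for almost every $t$. For each $z$, $q_n$ and $\nabla_zq_n$ converge weakly to $q$ and $\nabla_zq$. By \eqref{leading} and \eqref{limits},
\[
g^wu=0,\qquad\text{where }g=\int_0^T\theta q\,dt .
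\]

We check that $\theta q$ satisfies the hypotheses of Proposition~\ref{liouville} at $\rho_*$. With the vector fields evaluated at $\rho_n+h^{1/2}z$, the relations \eqref{fields} become
\[
Y_0\cdot\nabla_zq_n=h^{1/2}\partial_tq_n,\qquad Y_i\cdot\nabla_zq_n=0\quad(1\le i\le d).
\]
Passing to the limit in $\mathcal D'(0,T)$ shows that $q(t,\cdot)$ is of type $t$ for almost every $t$. Next, \eqref{local} gives
\[
\limsup_n\|q_n(\cdot,z)\|_{L^2(0,T)}\le Kg(z),
\]
which implies \eqref{RHmodel} for $\theta q$.

Suppose that $g$ were the zero polynomial. The last inequality would give $q_n(\cdot,z)\to0$ strongly for each $z$. The Taylor coefficients of degree at most $r$ would then tend to $0$ strongly as well. But, by Lemma~\ref{order}, $\sum_{|\alpha|\le r}\|\partial_\rho^\alpha F(\cdot,\rho)\|_{L^2}$ is bounded below on $\overline B$. Hence the sum in the definition of $m_h(z_n)$ is at least $C^{-1}h^{r/2}$, and $\sum_{|\alpha|\le r}\|\partial_z^\alpha q_n(\cdot,0)\|_{L^2}$ is bounded below. So $g$ is not zero.

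Proposition~\ref{liouville} gives $u=0$. This contradiction proves \eqref{weighted}.

\emph{Step 3: conclusion.} Apply \eqref{weighted} to $u=D_hX_h^1f$, for which $\|u\|\le Ch^{-k}\|f\|_{-k}$. By \eqref{cont} and the end of Step 1, we obtain the inequality of the lemma with $X_h^1f$ in place of $f$ in its first three terms. The operators $X_h^0P_t(1-X_h^1)$, $X_h^0(1-X_h^1)$ and $X_hG(1-X_h^1)$ are $O(h^\infty)$ from $H^{-k}$ to $L^2$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{suff}]
The first assertion is Lemma~\ref{order}. For the estimates it is enough to treat real solutions. Fix an integer $k>1+r/2$. System \eqref{adj} generates a group in $\cE_{-k}^2$, and we denote by $|U|$ the norm of $(U_1(0),U_2(0))$ in this space.

\emph{Step 1: high frequencies.} Write
\[
u_1=e^{-it\Lambda}\Lambda f+e^{it\Lambda}\Lambda\bar f+\pi_0u_1,\qquad\pi_0f=0 .
\]
Apply $\theta(t)e^{it\Lambda}\Lambda^{-1}$ to the equation for $u_2$ and integrate by parts in time. This gives
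\begin{equation}\label{identity}
Gf=-\int_0^Te^{it\Lambda}\big(2i\theta'+\theta''\Lambda^{-1}\big)u_2\,dt+R,\qquad\|R\|_0\le C|U| .
\end{equation}
The remainder $R$ consists of terms containing $\pi_0$ and of $-\int\theta\,e^{it\Lambda}\Lambda^{-1}c\Lambda e^{it\Lambda}\bar f\,dt$. The operator in this last term is smoothing. Indeed, in an eigenbasis of $\Lambda$ with eigenvalues $\lambda_j>0$, its entries contain the rapidly decreasing factor $\int\theta e^{it(\lambda_j+\lambda_l)}dt$.

By \eqref{local}, there is $\chi_\omega\in C_c^\infty(\omega)$ equal to $1$ near all the points $\gamma_\rho(t)$ with $\rho\in\overline B_1$ and $t\in\supp\theta'$. By Egorov's theorem, replacing $u_2$ by $\chi_\omega u_2$ in the integral of \eqref{identity} changes its image under $X_h$ by $O(h^\infty)|U|$. Since $|\chi_\omega|\le C|b|$, there is a function $w$, independent of $h$, such that
\[
\|X_hGf\|_0\le\|X_hw\|_0+Ch|U|,\qquad\|w\|_0\le C\|bu_2\|_{L^2(\supp\theta\times\Omega)}+C|U| .
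\]

Choose finitely many points $\rho_0$ such that the interiors of the corresponding sets $\{\chi_0=1\}$ cover $S^*\Omega$. Choose $T'<T$ such that all the corresponding functions $\theta$ are supported in $(0,T')$, and put $Q'=(0,T')\times\Omega$. Let $h$ run over the small terms of a decreasing geometric sequence whose ratio is close enough to $1$. The Littlewood--Paley inequalities read
\[
\sum_h\|X_hv\|_0^2\le C\|v\|_0^2,\qquad\|v\|_s^2\le C\sum_{\rho_0}\sum_hh^{-2s}\|X_h^0v\|_0^2+C\|v\|_{-k}^2 .
\]
Summing the inequality of Lemma~\ref{key}, we obtain
\[
\int_0^T\|P_tf\|_0^2\,dt+\|f\|_{-r/2}^2\le C\|bu_2\|_{L^2(Q')}^2+C|U|^2 .
\]
Moreover, $\|cu_1(t)\|_{-1}\le2\|P_tf\|_0+C|U|$.

By \eqref{local}, $\omega$ satisfies GCC in time $T'$. Hence, by \cite{RT,BLR}, the solutions of $u''+Au=0$ satisfy $\|(u,u')(0)\|_{\cE_0}\le C\|bu\|_{L^2(Q')}$. We apply this to $u_2$, treating $cu_1$ as a source by Duhamel's formula, and arrive at
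\begin{equation}\label{weak}
\|U_1(0)\|_{\cE_{-1-r/2}}+\|U_2(0)\|_{\cE_0}+\|cu_1\|_{L^2(0,T;H^{-1})}\le C\|bu_2\|_{L^2(Q')}+C|U| .
\end{equation}

\emph{Step 2: compactness and uniqueness.} Let $\mathcal N$ be the space of smooth complex solutions of \eqref{adj} with $u_2=0$ on $(0,T')\times\omega$. It is invariant under $\partial_t$. It is finite dimensional, by \eqref{weak} and compactness of the Sobolev embeddings. If $\mathcal N\ne\{0\}$, it therefore contains a nonzero solution $e^{\zeta t}(e_1,e_2)$, and
\[
(A+\zeta^2)e_1=0,\qquad(A+\zeta^2)e_2=-ce_1,\qquad e_2=0\ \text{ on }\omega .
\]
If $e_1\ne0$, then $\zeta^2$ is real, and pairing the second equation with $e_1$ gives $\int c|e_1|^2=0$. This is impossible, since an eigenfunction cannot vanish on a nonempty open set. Thus $e_1=0$, and then $e_2=0$ for the same reason. So $\mathcal N=\{0\}$.

It remains to prove that $|U|\le C\|bu_2\|_{L^2(Q)}$. If this fails, \eqref{weak} and compactness give a nonzero solution in $\cE_{-k}^2$ with $u_2=0$ on $(0,T)\times\omega$. Average its translates $U(\cdot+s)$ against a smooth approximate identity supported in $0<s<T-T'$. By elliptic regularity the averages are smooth, so they belong to $\mathcal N$. They converge to the solution, which is a contradiction.
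\end{proof}

\subsection{Proof of the necessary condition}

\begin{proof}[Proof of Theorem~\ref{nec}]
Fix $\rho\in S^*\Omega$ and put $z_h=h^{-1/2}\rho$ in a chart. Cut off the wave packet $D_h^{-1}W_{z_h}\psi$ inside the chart, apply $1-\pi_0$, and normalize in $L^2(\Omega)$. Call the result $f_h$. If $P$ is a classical operator of order $0$ with principal symbol $p$, then $(P-p(\rho))f_h\to0$ in $L^2$. Also, $\|f_h\|_{-s}$ is comparable to $h^s$.

For $\alpha,\beta\in\R$, put
\[
u_1=2i\beta e^{-it\Lambda}\Lambda f_h,\qquad a(t)=\alpha+\beta\int_0^tF(s,\rho)\,ds,\qquad\tilde u=a(t)e^{-it\Lambda}f_h .
\]
In $L^2(Q)$ we have
\[
\Lambda^{-1}cu_1=2ia'e^{-it\Lambda}f_h+o(1),\qquad\Lambda^{-1}(\tilde u''+A\tilde u)=-2ia'e^{-it\Lambda}f_h+o(1).
\]
So the solution $u_2$ of \eqref{adj} with the initial data of $\tilde u$ equals $\tilde u+o(1)$ in $L^2(Q)$. By Egorov's theorem and uniform approximation of $b$, we have $\|be^{-it\Lambda}f_h\|_0\to|b(\gamma_\rho(t))|$. In the limit, \eqref{obs} gives
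\begin{equation}\label{ray}
\alpha^2+\beta^2\|F(\cdot,\rho)\|_{L^2(0,T)}^2\le C_0\int_0^Tb(\gamma_\rho(t))^2a(t)^2\,dt,
\end{equation}
with $C_0$ independent of $\rho,\alpha,\beta$.

Taking $\beta=0$ shows that $\omega$ satisfies GCC in time $T$. Given $\rho_0$, choose $t_1<t_2$ in the open set $\{t\in(0,T):\gamma_{\rho_0}(t)\in\omega\}$, close to its infimum and to its supremum. For $\rho$ near $\rho_0$ we then have
\[
\int_{(0,T)\setminus(t_1,t_2)}b(\gamma_\rho(t))^2\,dt\le\frac1{2C_0T}.
\]
Take $\beta=1$ and choose $\alpha$ so that $a(t_1)=0$. Then $a^2\le T\|F\|_{L^2}^2$ on $(0,T)$, and $|a|\le\int_{t_1}^{t_2}F$ on $(t_1,t_2)$. Thus \eqref{ray} yields
\[
\|F(\cdot,\rho)\|_{L^2}^2\le C_0T\|b\|_\infty^2\Big(\int_{t_1}^{t_2}F(t,\rho)\,dt\Big)^2+\frac12\|F(\cdot,\rho)\|_{L^2}^2,
\]
which proves $(RH)_T$.

Finally, let $\phi$ have order $r$ at $\rho_0$. Then $\|F(\cdot,\rho)\|_{L^2}\le K\phi(\rho)\le C|\rho-\rho_0|^r$, so $m_h(h^{-1/2}\rho_0)\le Ch^{r/2}$. Centre $f_h$ at $\rho_0$. We have $P_tf_h=X_hP_tf_h+O(h^\infty)$, and \eqref{cont} gives $\int_0^T\|P_tf_h\|_0^2\,dt\le Ch^r$. Take $u_1=e^{-it\Lambda}\Lambda f_h$ and $U_2(0)=0$. Duhamel's formula gives $\|bu_2\|_{L^2(Q)}\le Ch^{r/2}$, whereas $\|U_1(0)\|_{\cE_{-1-s}}\ge C^{-1}h^s$. So \eqref{loss} fails with any $s<r/2$ in place of $r/2$.
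\end{proof}

\section{Main applications}

\subsection{Insensitizing controls for the wave equation}

\begin{Theorem}\label{main}
Assume $(H)$ and let $T>0$. The following are equivalent.
\begin{itemize}
\item[(i)] For all $(y^0,y^1)\in H^1\times L^2$, $\xi\in L^2(Q)$ and $y_d\in L^2(0,T;H^1)$, problem \eqref{state} has an insensitizing exact control $v\in L^2(Q)$.
\item[(ii)] Condition $(RH)_T$ holds.
\end{itemize}
\end{Theorem}

\begin{Remark}
By Lemma~\ref{order}, (i) implies that every geodesic segment of length $T$ contains a point where $c$ is not flat. This is what remains necessary of GCC for the weight.
\end{Remark}

\subsection{Controllability of $2$-coupled cascade wave systems}

Consider \eqref{cascade} with $\xi=0$, in its energy space $\cE_2\times\cE_1$. Let $\mathcal R_T\subset\cE_2$ be the set of initial states that can be brought to rest at time $T$ in the scalar equation
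\[
y_1''+Ay_1+cw=0
\]
by a free input $w\in L^2(0,T;H^1)$. Every state of \eqref{cascade} that is null controllable by some $v\in L^2(Q)$ lies in $\mathcal R_T\times\cE_1$.

\begin{Corollary}\label{reach}
Assume $(H)$. The null controllable states of \eqref{cascade} in time $T$ fill $\mathcal R_T\times\cE_1$ if and only if $(RH)_T$ holds. In that case, for $s\ge0$, all states in $\cE_{2+s}\times\cE_1$ are null controllable if and only if $s\ge r/2$.
\end{Corollary}

\subsection{Weights that vanish on geodesics}

\begin{Corollary}\label{examples}
Assume $(H)$ with $c=c_0c_1$, where $c_0,c_1\ge0$ are smooth. Suppose that either
\begin{itemize}
\item[(a)] $\Omega$, its metric and $c_0$ are real analytic, or
\item[(b)] $c_0$ is comparable to $\dist(\cdot,\Gamma)^{2k}$, where $\Gamma$ is a simple closed geodesic and $k\ge1$ is an integer.
\end{itemize}
If every geodesic meets $\omega$, then $\{c_1>0\}$, then $\omega$ during $(0,T)$, then $(RH)_T$ holds. In case (b), the loss $r/2$ is then equal to $k$.

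In particular, when $c_1=1$, property (i) of Theorem~\ref{main} holds if and only if $\omega$ satisfies GCC in time $T$.
\end{Corollary}

\begin{Remark}[Disjoint supports]
On $\R^2/\Z^2$, let $\{c_1>0\}$ be the union of the open discs of radius $0.4$ about $(0,0)$ and of radius $0.25$ about $(\frac12,\frac12)$. Let $\omega$ be the complement of the concentric closed discs of radii $0.41$ and $0.26$. Both sets meet every geodesic, so they satisfy GCC. The weight $c=c_1\sin^2(\pi x_2)$ can therefore be insensitized in large time. It vanishes on the geodesic $x_2=0$, and its support does not meet $\overline\omega$.
\end{Remark}

\begin{Remark}[An example with analytic boundary]
Consider the cylinder $(\R/\Z)\times(0,\frac12)$ with Dirichlet conditions. Take $c=\cos^2(2\pi x_2)$, $y_d=0$, and a control region satisfying GCC in time $T$. Extend the data oddly and $b$ evenly to $\R^2/\Z^2$, apply Corollary~\ref{examples}, and keep the odd part of the control. This gives an insensitizing exact control, although $c$ vanishes on the ray $x_2=\frac14$. So the necessity assertion of \cite[Theorem~3.11]{alabau} fails for the region $\{c>0\}$. The existence results of \cite{alabau} are not affected.
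\end{Remark}

\begin{Remark}[Enlarging the weight can destroy property (i)]
On $\R^3/\Z^3$, the weight $\sin^2(\pi x_3)$ is covered by Corollary~\ref{examples}. Add to it a smooth nonnegative function that is positive exactly on the ball $|x|<\frac14$. Along the geodesics $t\mapsto(t,s,0)$, as $s$ increases to $\frac14$, the new weight is not identically zero but is supported in a set of times of measure tending to $0$. So $(RH)_T$ fails for every $T$, even when $\omega=\Omega$.
\end{Remark}

When $y_d=0$, the term $\|cu_1\|$ in \eqref{obs} is not needed for its own sake. Geometric optics then suggests replacing $\|F\|_{L^2}$ by $\|F\|_{L^1}$ in $(RH)_T$. On the unit sphere this weaker condition holds for every weight, if $\omega$ satisfies GCC and $T>4\pi$: one takes $t_2=t_1+2\pi$. It is not sufficient.

\begin{Proposition}\label{tunnel}
Let $\Omega=\mathbb S^2$, with colatitude $\vartheta$, and let $0<\vartheta_0<\vartheta_1<\pi/2$. Assume $(H)$, with $c=c(\vartheta)$ supported in $\{\vartheta\le\vartheta_0\}$ and $b$ supported in $\{\vartheta\ge\vartheta_1\}$. Take $y^0=y^1=0$ and $y_d=0$. For every $T>0$ there is $\xi\in L^2(Q)$ for which no insensitizing exact control exists.
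\end{Proposition}

\section{Proofs of the applications}

\subsection{Proofs of the control results}

\begin{proof}[Proof of Theorem~\ref{main}]
The derivatives of $y$ with respect to $\tau_0$ and $\tau_1$ solve the free wave equation. So, by density, $v$ insensitizes $\Phi$ if and only if $\int_Qc(y-y_d)u_1=0$ for every smooth free solution $u_1$. For a smooth real solution $U$ of \eqref{adj}, put
\[
\ell(U)=\langle y^0,u_2'(0)\rangle-\langle y^1,u_2(0)\rangle-\int_Q\xi u_2-\int_Qc\,y_du_1 .
\]
Integration by parts gives
\[
\int_Qbvu_2-\ell(U)=\langle y'(T),u_2(T)\rangle-\langle y(T),u_2'(T)\rangle-\int_Qc(y-y_d)u_1 .
\]
We can choose $u_1$ and $U_2(T)$ independently. Hence $v$ is an insensitizing exact control if and only if $\int_Qbvu_2=\ell(U)$ for all $U$.

Assume $(RH)_T$. By \eqref{obs} and the energy estimate for $u_2$, we have $|\ell(U)|\le C\|bu_2\|_{L^2(Q)}$. The Riesz representation theorem provides $v$.

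Conversely, assume (i), even with $\xi=0$ only. For each $(y^0,y^1,y_d)$, the form $\ell$ is bounded on the set $\{U:\|bu_2\|_{L^2(Q)}\le1\}$. The uniform boundedness principle gives \eqref{obs}, and Theorem~\ref{nec} gives $(RH)_T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{reach}]
Each $w\in L^2(0,T;H^1)$ brings exactly one state of $\mathcal R_T$ to rest. The input $y_2$ brings the same state to rest if and only if $\int_Qc(y_2-w)u_1=0$ for all smooth free solutions $u_1$. The first property is therefore (i) of Theorem~\ref{main} with $\xi=0$ and $y_d=w$. We have just seen that this is equivalent to $(RH)_T$.

By the same duality argument, all states in $\cE_{2+s}\times\cE_1$ are null controllable if and only if
\[
\|U_1(0)\|_{\cE_{-1-s}}+\|U_2(0)\|_{\cE_0}\le C\|bu_2\|_{L^2(Q)}
\]
for all smooth solutions of \eqref{adj}. By Theorems~\ref{suff} and~\ref{nec}, this holds exactly when $s\ge r/2$.
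\end{proof}

\subsection{Proofs of the results on particular weights}

\begin{proof}[Proof of Corollary~\ref{examples}]
We show that, for each nonempty open interval $\cJ\subset(0,T)$,
\begin{equation}\label{harnack}
\sup_{[0,T]}c_0\circ\gamma_\rho\le C_\cJ\int_\cJ c_0\circ\gamma_\rho\,dt\quad\forall\,\rho\in S^*\Omega .
\end{equation}
This implies $(RH)_T$. Indeed, it suffices to choose $\cJ\subset(t_1,t_2)$ so that $c_1\circ\gamma_\rho$ has a positive lower bound on $\cJ$ for $\rho$ near $\rho_0$.

(a) View $c_0$ as a function on $S^*\Omega$. The ring of analytic germs at a point is Noetherian. So near each point there is a relation
\[
Y_0^nc_0=\sum_{j<n}e_jY_0^jc_0 .
\]
Applying $Y_0$ gives such a relation for every larger $n$. A partition of unity then yields a global relation with smooth coefficients $e_j$. Thus $c_0\circ\gamma_\rho$ solves $f^{(n)}=\sum_{j<n}e_j(\varphi_t\rho)f^{(j)}$. As $\rho$ varies, the solutions of these equations with Cauchy data of norm $1$ form a compact subset of $C([0,T])$. None of them vanishes identically on $\cJ$. Hence $\sup|f|\le C_\cJ\int_\cJ|f|$ for all solutions, which gives \eqref{harnack}.

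(b) Let $\Sigma\subset S^*\Omega$ be the union of the two closed orbits above $\Gamma$. We claim that both sides of \eqref{harnack} are comparable to $\dist(\rho,\Sigma)^{2k}$. Away from $\Sigma$ this follows from compactness, since a geodesic that stays in $\Gamma$ during $\cJ$ comes from $\Sigma$. Now let $\varepsilon_n=\dist(\rho_n,\Sigma)$ be positive and tend to $0$. Linearize the flow at the points of $\Sigma$ nearest to $\rho_n$. Along a subsequence,
\[
\varepsilon_n^{-1}\dist(\gamma_{\rho_n}(t),\Gamma)\to|J(t)|\quad\text{uniformly on }[0,T],
\]
where $J$ is a nonzero normal Jacobi field. Since the zeros of $J$ are isolated, the claim follows. Under the hypothesis on $c_1$, the function $\phi$ is also comparable to $\dist(\cdot,\Sigma)^{2k}$, so $r=2k$.

For the last assertion, note that a geodesic which meets the open set $\omega$ stays in it for an interval of time, and that $(RH)_T$ contains GCC for $\omega$.
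\end{proof}

\begin{proof}[Proof of Proposition~\ref{tunnel}]
If a control existed for every $\xi$, the duality argument above would give
\begin{equation}\label{false}
\|u_2\|_{L^2(Q)}\le C\|bu_2\|_{L^2(Q)}
\end{equation}
for all smooth solutions of \eqref{adj}. We may assume that $\vartheta_0$ is the largest colatitude in $\supp c$.

Let $s$ be the longitude and let $n$ be a large integer. Put $\lambda^2=n(n+1)+\mu$ and $w=\sin^{2n+1}\vartheta$. Define a number $\bar c$ and a function $f(\vartheta)$ by
\[
\bar c=\frac{\int_0^\pi cw}{\int_0^\pi w},\qquad wf'=\int_0^\vartheta(c-\bar c)w,\qquad f(\pi/2)=0 .
\]
A direct computation shows that
\[
u_1=e^{i\lambda t+ins}\sin^n\vartheta,\qquad u_2=\Big(f(\vartheta)+\frac{i\bar c\,t}{2\lambda}\Big)u_1
\]
solve \eqref{adj}. The function $f'$ is bounded, so $u_2$ is smooth at the poles by elliptic regularity.

We have $\bar c\le Cn^{1/2}\sin^{2n}\vartheta_0$, and $wf'=\bar c\int_\vartheta^\pi w$ for $\vartheta\ge\vartheta_0$. Hence $|f|\le C\bar c/w$ on $[\vartheta_1,\pi/2]$, and $|f|\le C\bar c$ on $[\pi/2,\pi]$. Therefore
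\[
\|bu_2\|_{L^2(Q)}\le Cn^{1/2}\Big(\frac{\sin^2\vartheta_0}{\sin\vartheta_1}\Big)^n .
\]

Choose $0<\vartheta'<\vartheta_0$ with $\sin\vartheta'>\sin^2\vartheta_0/\sin\vartheta_1$. Let $\chi(t,\vartheta)\ge0$ be smooth and compactly supported in $(0,T)\times(\vartheta',\pi/2)$, with $\chi c\not\equiv0$. Testing the equation for $u_2$ against $\chi e^{-i\lambda t-ins}$ gives
\[
\sin^n\vartheta'\le Cn^2\|u_2\|_{L^2(Q)} .
\]
These two bounds contradict \eqref{false} as $n\to\infty$.
\end{proof}

\section{Conclusion and perspectives}

On a closed manifold, and for smooth nonnegative weights, condition $(RH)_T$ decides for each time $T$ whether insensitizing exact controls exist for all data and reference states. It replaces the lower bound on $\int c\circ\gamma$ required by GCC with a comparison between two norms of $c\circ\gamma$. This comparison rules out infinite order vanishing along a geodesic. It also gives an exact loss of derivatives for the cascade system, although the Gramian need not be elliptic.

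Several questions remain open. The first is a characterization for the single reference state $y_d=0$. Proposition~\ref{tunnel} shows that it must account for exponentially small effects. The second is the case of a general boundary, or of a boundary control. If $c$ vanishes on gliding rays, we expect the scale $h^{1/2}$ used here to be replaced by an Airy scale. The third concerns weights that are not smooth or that change sign, since Lemma~\ref{key} uses both smoothness and positivity.

\end{document}
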